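# The detection boundary for coherence between misaligned locally stationary wavelet fields, with application to colour texture analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Multivariate locally stationary wavelet models measure dependence between the channels of an image under the assumption that the channels are in phase. In this article we instead let them be related by an unknown Lipschitz displacement, which may move pixels across a fixed proportion of the image and may leave a fixed proportion of sites unmatched. We treat Gaussian fields with finitely many wavelet scales, observed in white noise. When the Lipschitz constant of the displacement is fixed and sufficiently small, we prove that the smallest detectable cross-spectrum in an $N\times N$ image has exact order $(\log N\log\log N)^{-1/4}$. For time series of length $N$ the order is $(\log N)^{-1/4}$. A polynomial-time test attains this boundary without knowledge of the spectra. Below it, no test or classifier does asymptotically better than guessing, even if only the alignment is unknown.

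**Keywords** Random field · Local coherence · Misregistration · Minimax testing · Colour texture · Wavelets

## 1 Introduction

The locally stationary wavelet processes of Nason et al. (2000) describe second-order structure which varies with both scale and location. Sanderson et al. (2010) and Park et al. (2014) used them to define the coherence between time series, and this line of work remains active, see for example Jiménez-Varón et al. (2026).

In two dimensions, Eckley et al. (2010) developed the corresponding model for greyscale texture. Taylor et al. (2017) extended it to colour with their LS2Wmv model, and found that coherence helps to separate visually similar textures. Their model assumes that the channels are *in phase*: an increment in one channel is correlated only with the increment at the same site in another. Chromatic aberration, parallax between sensors and movement of a specimen between exposures all violate this assumption. One would like to register the channels first, but in a random texture their dependence may be the only guide to registration. It is therefore unclear whether weak coherence between unregistered channels can be observed at all.

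In this article we answer that question for displacements which are Lipschitz in rescaled space, the regularity that the LS2Wmv model imposes on its other ingredients. We consider Gaussian fields with finitely many scales plus white noise, and allow a fixed proportion of unmatched sites. The number of possible alignments is exponential in the number of pixels, so a union bound over them cannot reach vanishing coherence. Nevertheless, for a small fixed Lipschitz constant, we show that detection is possible down to the order

$$(\log N\log\log N)^{-1/4}$$

and no further. The iterated logarithm is absent for time series. The exponent $1/4$ arises because wavelets sum to zero: for positively correlated white noises we show that it becomes $1/2$.

Several neighbouring problems have been studied. Wang et al. (2016) detect correlated regions in registered channels, and Collier (2012) tests equality of two noisy curves up to a shift. Elimelech and Huleihel (2024) show that, after a uniformly random permutation, no fixed correlation of modulus below one can be detected with vanishing error. Closest in method is the search for a path of elevated means in a planar lattice. There Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) place the threshold between the orders $(\log N)^{-1}(\log\log N)^{-1/2}$ and $(\log N)^{-1/2}$. We borrow two ideas from that literature: multiscale random priors, which go back to Benjamini et al. (1998), and polynomial statistics, which come from directed polymers (Lacoin 2010; Berger and Lacoin 2017). In our problem the hidden object is a surface in four dimensions and the signal lies in a cross-covariance. Our bounds match because both exploit the approximation of Lipschitz maps by affine maps at most scales (Dorronsoro 1985).

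The article is organised as follows. Sect. 2 introduces the model. Sect. 3 gives the test, the detection boundary and an example. Sect. 4 draws the consequences for colour texture classification. The theorems are proved in the appendix.

## 2 The misaligned locally stationary wavelet model

We treat images ($d=2$) and time series ($d=1$) together on the lattice $\Lambda_N=\{0,\dots,N-1\}^d$. We write $|\cdot|$ for the maximum norm or for cardinality, and $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor.

### 2.1 A model for two channels which are out of phase

Fix a Daubechies wavelet and a number of scales $j_0$. Let $\eta$ range over the scale-direction pairs with scale at most $j_0$, and let $\psi_\eta=(\psi_{\eta,u})_{u\in\mathbb Z^d}$ be the discrete non-decimated wavelets. These have unit norm, sum to zero and vanish for $|u|>R$, for some integer $R$. The autocorrelation wavelets $\Psi_\eta(\tau)=\sum_u\psi_{\eta,u}\psi_{\eta,u+\tau}$ are linearly independent (Nason et al. 2000; Eckley et al. 2010). We use no other properties.

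**Definition 1** An *$\varepsilon$-alignment* of $\Lambda_N$ is a set $A\subset\Lambda_N$ of matched sites, together with an injection $\phi:A\to\Lambda_N$, such that

$$|\phi(u)-\phi(v)-(u-v)|\le\varepsilon|u-v|+1,\qquad u,v\in A. \tag{1}$$

It is *strict* if (1) holds without the term $+1$.

The term $+1$ allows for rounding to the lattice. Unmatched sites account for image edges, compression and occlusion.

**Definition 2** A *misaligned process* is a pair of channels

$$X^{(p)}_r=\sum_\eta\sum_{u\in\mathbb Z^d}W^{(p)}_\eta(u/N)\,\psi_{\eta,u-r}\,\xi^{(p)}_{\eta,u}+\sigma_pe^{(p)}_r,\qquad r\in\Lambda_N,\ p=1,2, \tag{2}$$

which satisfies the following assumptions for some alignment $(A,\phi)$.

#### 2.1.1 Modelling assumptions

1. The variables $\xi^{(p)}_{\eta,u}$ and $e^{(p)}_r$ are jointly Gaussian, with mean zero and variance one. The only non-zero covariances between distinct variables are
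$$\operatorname{Cov}\big(\xi^{(1)}_{\eta,u},\xi^{(2)}_{\eta,\phi(u)}\big)=\rho_\eta(u/N),\qquad u\in A.$$
2. For a fixed $B\ge1$, the amplitudes $W^{(p)}_\eta:\mathbb R^d\to[-B,B]$ and the coherences $\rho_\eta:\mathbb R^d\to[-1,1]$ have Lipschitz constants at most $B$, and $B^{-1}\le\sigma_p\le B$.

The in-phase assumption of Taylor et al. (2017) is the case $\phi(u)=u$. The law of a single channel does not depend on the alignment.

### 2.2 Measuring cross-channel coherence under misalignment

**Definition 3** The *local cross-spectrum* at $u\in A$ is

$$S_\eta(u)=W^{(1)}_\eta(u/N)\,W^{(2)}_\eta(\phi(u)/N)\,\rho_\eta(u/N).$$

The class $\mathcal H_1(\varrho,\alpha,\varepsilon)$ consists of the processes with an $\varepsilon$-alignment for which $\max_\eta|S_\eta(u)|\ge\varrho$ at $\alpha N^d$ or more matched sites. The class $\mathcal H_0$ consists of the processes with all $\rho_\eta\equiv0$.

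The cross-covariance between two pixels is

$$c(r,r')=\operatorname{Cov}\big(X^{(1)}_r,X^{(2)}_{r'}\big)=\sum_\eta\sum_{u\in A}S_\eta(u)\,\psi_{\eta,u-r}\,\psi_{\eta,\phi(u)-r'}. \tag{3}$$

Our first result shows that the terms in (3) cannot cancel everywhere.

**Theorem 1** *For every $\alpha\in(0,1)$ there are $\varepsilon_0\in(0,1/2]$ and $c_0>0$ with the following property. If $N$ is large and $\varrho\ge N^{-1/2}$, every process in $\mathcal H_1(\varrho,\alpha,\varepsilon_0)$ has at least $c_0N^d$ pixels $r$ with $\max_{r'\in\Lambda_N}|c(r,r')|\ge c_0\varrho$.*

Here and below, constants may depend on the wavelet, $j_0$ and $B$, but never on $N$.

## 3 Detection theory for misaligned processes

Put $J=\lfloor\log_2N\rfloor$. Both of our bounds are governed by

$$G_N=\begin{cases}\log N,&d=1,\\ \log N\log\log N,&d=2,\end{cases}\qquad\text{which satisfies}\qquad G_N\asymp\sum_{t=1}^J(J/t)^{d/2}.$$

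The test compares walks in one channel with approximately affine copies of them in the other. It uses constants $K\ge1$, $\beta,\gamma\in(0,1]$ and a level $\theta$, all chosen in the appendix.

For an integer $k\in[J/40,J/20]$ put $L=2^k$. Divide $\Lambda_N$ into *cubes* of side $L$ and group these into cubical *windows* of $J^4$ cubes each, discarding incomplete windows. The *depth* of a non-zero step $\tau\in\mathbb Z^d$ is $t(\tau)=k-\lceil\log_2|\tau|\rceil$. Let $\mathcal T$ be the set of integers in $[\sqrt J,J/100]$, and define

$$r_t=K(t/J)^{1/2}2^{k-t},\qquad \Gamma=\sum_{t\in\mathcal T}2^{(k-t)d}r_t^{-d}\asymp K^{-d}G_N.$$

Note that $\Gamma$ does not depend on $k$. Let $w(\tau)=r_{t(\tau)}^{-d}$ if $\tau\neq0$ and $t(\tau)\in\mathcal T$, and let $w(\tau)=0$ otherwise. Let $\mathcal M$ be the set of $d\times d$ matrices with entries in $J^{-1}\mathbb Z\cap[-1,1]$. For $H\in\mathcal M$ put

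$$w_H(\tau,\tau')=w(\tau)\,\mathbf 1\{|\tau'-\tau-H\tau|\le r_{t(\tau)}\}.$$

Set $n=\lfloor\gamma\log J\rfloor$. A walk $(x_0,\dots,x_n)$ is *$g$-lacunary* if its steps are non-zero and their depths differ pairwise by at least $g$. For arrays $U,V$ and cubes $Q,Q'$ define

$$T(Q,Q',H)=\sum_{x,y}\ \prod_{i=1}^nw_H(x_i-x_{i-1},\,y_i-y_{i-1})\prod_{i=0}^nU_{x_i}V_{y_i}, \tag{4}$$

where $x$ and $y$ range over the 4-lacunary walks in $Q$ and $Q'$ respectively.

> **Algorithm 1** Testing for coherence between misaligned channels
>
> 1. Put $q=10R+3$ and subsample each channel on a coset of $q\mathbb Z^d$. Perform the remaining steps for every pair of cosets and every $k$, with $\lfloor N/q\rfloor$ in place of $N$.
> 2. For each channel and window, choose a box of side $\lfloor\sqrt N\rfloor$ at distance between $\sqrt N$ and $2\sqrt N$ from the window. Divide the data in the window by the root mean square of that channel over the box. Apply $z\mapsto(z^2-1)/\sqrt2$ to obtain $U$ from channel 1 and $V$ from channel 2.
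> 3. *Flag* $(Q,Q')$ if $|T(Q,Q',H)|\ge\frac14L^d\theta^{n+1}(\beta\Gamma)^n$ for some $H\in\mathcal M$.
> 4. Reject independence if some pair of windows contains $J$ flagged pairs $(Q_i,Q_i')$ with the $Q_i$ distinct and the $Q_i'$ distinct.

**Theorem 2** *Let $\alpha\in(0,1)$ and let $\varepsilon_0$ be as in Theorem 1. There are a constant $C$ and a choice of tuning parameters for which Algorithm 1 uses polynomially many operations in $N$, and its rejection probability*

*(a) tends to zero uniformly over $\mathcal H_0$;*

*(b) tends to one uniformly over $\mathcal H_1(CG_N^{-1/4},\alpha,\varepsilon_0)$;*

*(c) tends to one uniformly over the processes with a $\frac12$-alignment for which at least $\alpha N^d$ pixels $r$ have $\max_{r'}|c(r,r')|\ge CG_N^{-1/4}$.*

Part (c) shows that a small Lipschitz constant is needed only to pass from the cross-spectrum to the cross-covariance.

For the converse, fix the amplitudes, noise levels and coherences. Write $P_{A,\phi}$ for the law of the data, and $P_0$ for the law with the same marginals and independent channels.

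**Theorem 3** *For all $\varepsilon,\delta\in(0,1)$ there are $c>0$ and distributions $\pi_N$ on strict $\varepsilon$-alignments with $|A|\ge(1-\delta)N^d$ such that*

$$d_{\mathrm{TV}}\Big(\int P_{A,\phi}\,d\pi_N,\ P_0\Big)\to0.$$

*The convergence is uniform over all amplitudes, noise levels and coherences which satisfy Assumption 2 and $\sup_{\eta,z}|\rho_\eta(z)|\le cG_N^{-1/4}$.*

Together these theorems give the detection boundary. Fix $\alpha\in(0,1)$ and $0<\varepsilon\le\varepsilon_0$. Let $\mathcal R_N(\varrho)$ be the infimum, over all tests, of the sum of the worst-case error probabilities on $\mathcal H_0$ and $\mathcal H_1(\varrho,\alpha,\varepsilon)$. Then

$$\mathcal R_N(\varrho)\to0\ \text{ if }\ \varrho\ge CG_N^{-1/4},\qquad \mathcal R_N(\varrho)\to1\ \text{ if }\ \varrho\le cG_N^{-1/4}. \tag{5}$$

For the second statement, apply Theorem 3 with $\delta=1-\alpha$, unit amplitudes and $\rho_\eta\equiv\varrho$.

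To isolate the effect of the wavelets, consider the *paired model*. Here $Z^{(1)}$ and $Z^{(2)}$ are jointly Gaussian standard white noises on $\Lambda_N$. Their only cross-correlations are $\rho_x=\operatorname{Corr}(Z^{(1)}_x,Z^{(2)}_{\phi(x)})$ for $x\in A$.

**Theorem 4** *Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2]$. In the paired model, test independence against the alternative that $\rho_x\equiv\varrho>0$ on an unknown $\varepsilon$-alignment with $|A|\ge\alpha N^d$. Then (5) holds with $G_N^{-1/2}$ in place of $G_N^{-1/4}$.*

Informally, small displacements average away the correlation carried by a wavelet. What survives is the correlation between local energies, which has order $\varrho^2$.

### 3.1 Example

Let $d=2$, take unit amplitudes and a constant coherence $\varrho>0$, and let the second channel be slightly magnified. Thus $\phi(u)=\lfloor(1+\varepsilon)u\rfloor$ wherever this lies in $\Lambda_N$, with $0<\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ taken for $\alpha=1/3$.

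The raw cross-periodogram at a location $s$ has non-zero mean only if some $u\in A$ has both $u$ and $\phi(u)$ within $2R$ of $s$. This forces $|u|\le(4R+1)/\varepsilon$. The location-averaged cross-periodogram therefore has mean $O(N^{-2})$, even when $\varrho=1$. By Theorem 2, Algorithm 1 detects every fixed $\varrho>0$ without being told the form of $\phi$.

## 4 Application to colour image classification

Consider an image with a fixed number of channels, each pair of which is a misaligned process. Its *coherence pattern* is the set of pairs which are dependent.

**Corollary 1** *Let $d=2$, and take the constants of Theorems 2 and 3.*

*(a) Suppose that every pair of channels lies in $\mathcal H_0$ or in $\mathcal H_1(CG_N^{-1/4},\alpha,\varepsilon_0)$. Then the coherence pattern can be recovered from one image with probability tending to one.*

*(b) Let two equally likely classes share their amplitudes and noise levels. In the first, all channels are independent. In the second, two channels have coherences bounded by $cG_N^{-1/4}$ and an alignment drawn afresh from $\pi_N$ for each image, and any other channels are independent. Then every classifier has error probability at least $1/2-o(1)$ on a new image, whatever the size of its training set.*

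Part (a) follows by applying Algorithm 1 to each pair. Part (b) holds because the Bayes error is $(1-d_{\mathrm{TV}})/2$ even when both class distributions are known.

## 5 Conclusion

We have found the exact order of the weakest coherence which remains detectable when the in-phase assumption is replaced by a small Lipschitz displacement. It tends to zero with the image size, but only logarithmically.

The results are asymptotic, the constants in (5) are not matched, and we make no claim that Algorithm 1 is effective at ordinary image sizes. The lower bound uses the white noise in (2) and an arbitrarily small but fixed proportion of unmatched sites. We have not determined the boundary when either is removed.

## A Proofs

Throughout, $N$ is sufficiently large, and $c$ and $C$ denote positive constants which may change from line to line. Auxiliary symbols are local to each proof.

### Proof of Theorem 1

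For a vector $a=(a_\eta)$ put $f_a=\sum_\eta a_\eta\Psi_\eta$. Let $\nu$ be a probability vector on $\{-2,\dots,2\}^d$. If $a\ne0$ then $f_a\neq0$, and so $f_a*\nu\ne0$, since a product of non-zero Laurent polynomials is non-zero. By compactness there is $\kappa>0$ with

$$\max_\tau|f_a*\nu(\tau)|\ge\kappa|a|\qquad\text{for all }a\text{ and }\nu. \tag{6}$$

Let $m>R$ be an integer to be chosen, and set $\varepsilon_0=1/(2m)$. Call $u\in A$ *strong* if $\max_\eta|S_\eta(u)|\ge\varrho$. Divide $\Lambda_N$ into boxes of side $m$. Discard incomplete boxes, and those containing some $u\in A$ with $\phi(u)$ within $3m$ of the complement of $\Lambda_N$. As $\phi$ is injective, only $O(N^{d-1})$ boxes are lost. Hence at least $(\alpha/3)(N/m)^d$ of the remaining boxes contain $\alpha m^d/2$ or more strong sites.

Take such a box $Q$ and a strong site $u_0\in Q$. Put $a_\eta=S_\eta(u_0)$ and $D_0=\phi(u_0)-u_0$. For $u\in A$ within $R$ of $Q$, we have $|\phi(u)-u-D_0|\le2$ by (1), and $|S_\eta(u)-a_\eta|\le Cm/N$. Let $\nu$ be the empirical distribution of $\phi(u)-u-D_0$ over $A\cap Q$.

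Now sum (3) over $r\in Q$. Each site $u$ further than $R$ from the complement of $Q$ contributes complete autocorrelation wavelets, and only $O(m^{d-1})$ other sites contribute. Thus

$$\sum_{r\in Q}c(r,r+D_0+\tau)=|A\cap Q|\,f_a*\nu(\tau)+O\big(m^{d-1}|a|+m^{d+1}/N\big),$$

with an implied constant free of $m$. Choose $\tau$ to attain the maximum in (6). Then $|\tau|\le2R+2$, so every $r+D_0+\tau$ lies in $\Lambda_N$. The main term has modulus at least $\kappa\alpha m^d|a|/2$, and $|a|\ge\varrho\ge N^{-1/2}$. Fixing $m$ large enough, we find $r\in Q$ with $|c(r,r+D_0+\tau)|\ge\kappa\alpha\varrho/4$. Each of the boxes supplies one such pixel. $\square$

### Proof of Theorem 2

We first analyse Steps 3 and 4 of the algorithm in the paired model. Let $U_x=f(Z^{(1)}_x)$ and $V_y=f(Z^{(2)}_y)$, where $f(z)$ is either $z$ or $(z^2-1)/\sqrt2$. Then $\theta_x=\mathbb E\,U_xV_{\phi(x)}$ equals $\rho_x$ or $\rho_x^2$ respectively.

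**Proposition 1** *For every $\alpha\in(0,1)$ there are $K,\beta,\gamma,C_1$ such that, with $\theta=C_1G_N^{-1/2}$, the following holds for Steps 3 and 4 run over all $k$. Under independence the rejection probability tends to zero. It tends to one uniformly over paired models with a $\frac12$-alignment in which all $\theta_x\ge0$ and the set $A_1=\{x\in A:\theta_x\ge\theta\}$ has at least $\alpha N^d$ elements.*

*Proof.* **(i) The null second moment.** Suppose that the longest step of a 4-lacunary walk has length $\lambda$. The other steps then have total length less than $\lambda/7$. So two vertices lie on the same side of the longest step exactly when their distance is less than half the diameter of the vertex set. The vertex set therefore determines the two sides, up to their order. By induction, the vertices are distinct, and a set of $n+1$ points has at most $2^n$ orderings which are 4-lacunary.

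Under independence, the monomials in (4) which belong to different pairs of vertex sets are orthonormal, and each occurs at most $4^n$ times. Also $\sum_\tau w(\tau)\le9\Gamma$ and $\sum_{\tau,\tau'}w_H(\tau,\tau')^2\le81\Gamma$. The Cauchy–Schwarz inequality gives

$$\mathbb E_0T^2\le L^{2d}(324\,\Gamma)^n. \tag{7}$$

**(ii) Dense cubes.** Now assume the alternative and fix $k$. Remove from $A_1$ the $o(N^d)$ sites $x$ for which $x$ or $\phi(x)$ lies outside the complete windows. At least $(\alpha/3)(N/L)^d$ cubes $Q$ have $|A_1\cap Q|\ge\alpha L^d/2$, and we call these *dense*. The set $\phi(A\cap Q)$ meets at most nine cubes. So each dense $Q$ has a partner $Q'$ for which

$$A_Q=\{x\in A_1\cap Q:\phi(x)\in Q'\}$$

has at least $\alpha_1L^d$ elements, where $\alpha_1=\alpha/18$.

Choose an integer $g$ with $(3\cdot2^{-g})^d\le\alpha_1^2/2$. Let $t,t+g\in\mathcal T$ and $s=2^{k-t}$. By Cauchy–Schwarz over the subcubes of side $s$, at least $\alpha_1^2L^ds^d$ ordered pairs in $A_Q$ are within distance $s$. At most $\frac12\alpha_1^2L^ds^d$ pairs are within $2^{-g}s$. The others have depth in $[t,t+g)$, and hence weight at least $r_t^{-d}$. Summing over $t$ counts each pair at most $g$ times, so

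$$\sum_{x,x'\in A_Q}w(x'-x)\ge2\beta\Gamma L^d, \tag{8}$$

where $\beta\in(0,1]$ depends only on $\alpha$. This fixes $\beta$.

**(iii) Affine approximation.** We show that replacing $w$ by $w_H$ loses little, using a Fourier form of the estimate of Dorronsoro (1985). The constants $C$ in this step are absolute.

Define $D_i(x)=\min_{u\in A}\{\phi_i(u)-u_i+|x-u|/2\}$ for each coordinate $i$. Multiply $D$ by a cutoff which equals one on $[-N,2N]^d$, vanishes outside $[-2N,3N]^d$ and has Lipschitz constant $1/N$. The result satisfies $|D(x)-(\phi(x)-x)|\le1$ on $A$ and has a bounded Lipschitz constant. By Parseval's relation,

$$\int_{[-\pi,\pi]^d}|\omega|^2\|\hat D(\omega)\|^2d\omega\le CN^d. \tag{9}$$

Let $H_z$ be the matrix with columns $\{D(z+Le_j)-D(z)\}/L$, where the $e_j$ are the coordinate vectors. Its entries lie in $[-\frac12,\frac12]$ for $z\in\Lambda_N$. Put

$$\Delta(x,z,\tau)=D(x+\tau)-D(x)-H_z\tau.$$

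For $|v|,|\tau|\le L$, the function $x\mapsto\Delta(x,x+v,\tau)$ is obtained from $D$ by the Fourier multiplier

$$e^{i\omega\cdot\tau}-1-e^{i\omega\cdot v}\sum_j\tau_j(e^{iL\omega_j}-1)/L.$$

This is bounded by $C$ and by $C|\tau||\omega|$. Its linear terms cancel, so it is also bounded by $C|\tau|L|\omega|^2$. Hence, if $\tau$ has depth $t$,

$$\sum_x|\Delta(x,x+v,\tau)|^2\le C4^{k-t}E_{k,t},\qquad E_{k,t}=\int\min\Big\{1,\,2^k|\omega|,\,\frac{2^{t-k}}{|\omega|}\Big\}^2|\omega|^2\|\hat D\|^2d\omega.$$

The squared minimum sums over $k$ to at most $Ct$. So (9) gives $\sum_kE_{k,t}\le CtN^d$.

For each $Q$, draw $z_Q$ uniformly from $Q$ and round $H_{z_Q}$ to a matrix $H_Q\in\mathcal M$. Call a pair $x,x'\in A\cap Q$ of depth $t\in\mathcal T$ *lost* if $w_{H_Q}(x'-x,\phi(x')-\phi(x))=0$. The rounding errors total at most $2+d2^{k-t}/J\le r_t/2$, so a lost pair has $|\Delta(x,z_Q,x'-x)|\ge r_t/2$. By Chebyshev's inequality, the expected total $w$-weight of the lost pairs in all cubes is at most

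$$C\sum_{t\in\mathcal T}K^{-d}(J/t)^{d/2}\,\frac{J}{K^2t}\,E_{k,t}.$$

The average of this bound over $k\in[J/40,J/20]$ is at most $CK^{-2}\Gamma N^d$. Fix $k$ and the $z_Q$ so that the lost weight is no larger than this.

If $K$ is large enough in terms of $\alpha$, at most $(\alpha/6)(N/L)^d$ cubes lose more than $\beta\Gamma L^d$. This fixes $K$. By (8), at least $(\alpha/6)(N/L)^d$ cubes are then *good*, meaning that they are dense and

$$\sum_{x,x'\in A_Q}w_{H_Q}(x'-x,\phi(x')-\phi(x))\ge\beta\Gamma L^d. \tag{10}$$

**(iv) The mean in a good cube.** Blakley and Roy (1965) proved that a symmetric $m\times m$ matrix $M$ with non-negative entries satisfies $\mathbf 1^\top M^n\mathbf 1\ge m(\mathbf 1^\top M\mathbf 1/m)^n$. Apply this to the summands in (10), extended by zero to $Q\times Q$. The $n$-step walks in $A_Q$ then have total weight at least $L^d(\beta\Gamma)^n$.

Steps of any one depth have total $w$-weight at most $CJ^{-1/2}\Gamma$. The walks which are not 8-lacunary therefore have weight at most $Cn^2J^{-1/2}L^d(9\Gamma)^n$. Fix $\gamma=1/\{5\log(9/\beta)\}$, so that $(9/\beta)^n\le J^{1/5}$. The 8-lacunary walks then have weight at least $\frac12L^d(\beta\Gamma)^n$. Their images under $\phi$ are 4-lacunary, because $\phi$ multiplies the length of each of their steps by a factor in $[1/4,2]$.

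A monomial in (4) has mean $\prod_i\theta_{x_i}$ if $\phi$ maps $\{x_i\}$ onto $\{y_i\}$, and mean zero otherwise. Every term thus has non-negative mean, and

$$\mathbb E\,T(Q,Q',H_Q)\ge\tfrac12L^d\theta^{n+1}(\beta\Gamma)^n. \tag{11}$$

**(v) Flag probabilities.** A polynomial $T$ of degree at most $m$ in Gaussian variables satisfies $\mathbb ET^4\le9^m(\mathbb ET^2)^2$ (Janson 1997, Chap. 5). Here $m=4(n+1)$. By (11) and the Paley–Zygmund inequality for $T^2$, a good cube and its partner are flagged with probability at least

$$\tfrac9{16}\,9^{-4(n+1)}\ge J^{-1}.$$

Under independence, (7) bounds the probability of a flag by

$$16(2J+1)^4\theta^{-2}\big\{324/(\beta^2\theta^2\Gamma)\big\}^n.$$

Since $\theta^2\Gamma\ge cK^{-d}C_1^2$ and $n=\lfloor\gamma\log J\rfloor$, we can fix $C_1$ so that this is at most $J^{-20}$.

**(vi) Combining flags.** Under independence, flags on disjoint pairs are independent. A pair of windows contains $J^8$ pairs of cubes. The rejection probability is therefore at most $JN^{2d}(J^8J^{-20})^J$, which tends to zero.

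Under the alternative, some window $\Omega$ contains $cJ^4$ good cubes. Their partners lie in at most nine windows, so $cJ^4$ of them have partners in a single window $\Omega'$. Retain the largest class of these cubes whose grid coordinates agree modulo 4. By (1), matched sites in different retained cubes are mapped into different cubes. The partners are thus distinct, and the flags are independent. The expected number of flags is at least $cJ^3$, so at least $J$ occur with probability tending to one. $\square$

We now deduce Theorem 2. By Theorem 1, it suffices to prove (a) and (c) for arbitrary $\alpha$.

*Subsampling.* Say that pixels $r$ and $r'$ are *linked* if $|u-r|\le R$ and $|\phi(u)-r'|\le R$ for some $u\in A$. Unlinked pixels have $c(r,r')=0$. For two linked pairs $(r,r')$ and $(s,s')$, (1) gives

$$|r'-s'-(r-s)|\le\tfrac12|r-s|+5R+1.$$

Suppose that $r-s$ and $r'-s'$ lie in $q\mathbb Z^d$. Since $q>2(5R+1)$, we have $r=s$ if and only if $r'=s'$. So on each pair of cosets the links define a $\frac12$-alignment of the subsampled lattice.

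Within one channel the subsampled pixels are independent. After exact standardisation they therefore follow the paired model. The variances lie between $B^{-2}$ and $C$, and the white noise ensures that $|\rho_x|\le1-c$. Under the hypothesis of (c), one of the $q^{2d}$ pairs of cosets has a fixed positive proportion of sites with $|\rho_x|\ge cCG_N^{-1/4}$, where $C$ is the constant of the theorem. As $\theta_x=\rho_x^2$, Proposition 1 applies once $C$ is large.

*Unknown variances.* Let $N$ now be the side of the subsampled lattice. The variance of either channel changes by $O(1/N)$ between neighbouring sites. By Bernstein's inequality, with probability tending to one every estimate in Step 2 has relative error at most $N^{-1/5}$ throughout its window.

Under $\mathcal H_0$, the two estimates for a pair of windows are independent of the data in that pair. Under the alternative, the same holds for the non-random pair $(\Omega,\Omega')$ found in (vi). Indeed, windows have side at most $N^{1/10}$. Hence all sites matched to $\Omega$ lie within $O(N^{1/10})$ of $\Omega'$, and conversely, so they avoid the estimation boxes.

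Condition on accurate values of these two estimates. Flags which were independent remain so. On a pair of cubes, the Kullback–Leibler divergence from the exactly standardised law is $O(L^dN^{-2/5})$, because $|\rho_x|\le1-c$. Since $L\le N^{1/20}$, Pinsker's inequality shows that each flag probability changes by at most $N^{-1/10}$. The bounds in (v) become $1/(2J)$ and $2J^{-20}$, and (vi) applies as before.

*Computation.* Once the depths of the steps in both walks are fixed, (4) is evaluated by multiplying $n$ matrices of order $L^{2d}$. There are at most $(J+1)^{2n}=N^{o(1)}$ choices of depths. Step 4 is a bipartite matching problem. $\square$

### Proof of Theorem 3

Lemmas 1 and 2 construct a random alignment whose independent copies rarely agree. Lemma 3 shows that it hides any dependence with $\chi^2$-divergence at most $c/G_N$ per matched pair. Lemma 4 shows that a whole block of coherent wavelets can be given divergence $O(\varrho^4)$.

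Let $h_0,\dots,h_J$ be independent centred stationary Gaussian fields on $\mathbb R^d$ with spectral density $(1+\|\omega\|^2)^{-6}$. They have twice continuously differentiable paths. For a constant $b_0>0$ define

$$h(x)=b\sum_{m=0}^J4^mh_m(2^{-m}x),\qquad b=b_0J^{-1/2}.$$

For $S\subset\Lambda_N$, let $\sigma^2(x\mid S)$ be the least eigenvalue of the conditional covariance of $\nabla h(x)$ given $\{\nabla h(z):z\in S\}$. The next bound is a form of local nondeterminism (Berman 1973).

**Lemma 1** *With $C$ depending on $b_0$, we have $\sum_{x\in\Lambda_N}\sigma(x\mid\emptyset)^{-d}\le CJ^{d/2}$. For non-empty $S$,*

$$\sum_{x\in\Lambda_N\setminus S}\sigma(x\mid S)^{-d}\le C|S|\,G_N.$$

*Proof.* The level $m=J$ alone gives $\sigma(x\mid\emptyset)\ge cbN$, which proves the first claim.

For the second, $\sigma^2(x\mid S)$ is the infimum of $\operatorname{Var}\mathcal L(h)$ over the functionals

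$$\mathcal L(g)=e\cdot\nabla g(x)-\sum_{z\in S}a_z\cdot\nabla g(z),\qquad\|e\|=1,\quad a_z\in\mathbb R^d.$$

Let $g_m$ be smooth functions with uniformly bounded Sobolev $H^6$ norms, and let $z_m$ be any points. Cauchy–Schwarz in the Fourier domain, applied at each level, gives

$$\operatorname{Var}\mathcal L(h)\ge cb^2\sum_{m=0}^J\mathcal L\big(4^mg_m(2^{-m}(\cdot-z_m))\big)^2. \tag{12}$$

Let $y$ be a point of $S$ nearest to $x$. Put $r=\|x-y\|$ and $k=\lfloor\log_2r\rfloor$, so that $0\le k\le J+1$. Let $t$ be the largest integer in $[0,\min(k,J+1-k)]$ for which the annulus $\{z:2^{k-t}<\|z-y\|<2^{k+t}\}$ contains no point of $S$. We claim that

$$\sigma^2(x\mid S)\ge cb^2r^2(1+t). \tag{13}$$

Fix a smooth function $\chi$ which equals one on the unit ball and zero outside the ball of radius two. In (12), use the single level $m=\min(k,J)$, with $z_m=x$ and $g_m(v)=(e\cdot v)\chi(4v)$. The functional takes the value $2^m\ge r/4$. This proves (13) for $t\le1$.

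For $t\ge2$, choose a symmetric orthogonal matrix $O$ with $O(x-y)=re$. Take $z_m=y$ and $g_m(v)=\frac12v^\top Ov\,\chi(v)$ at every level, and put

$$\mu=\sum_{z\in S:\ \|z-y\|\le2^{k-t}}a_z\cdot O(z-y).$$

The functional in (12) equals $r-\mu$ for $k<m<k+t$, and equals $-\mu$ for $k-t\le m<k$. Since $(r-\mu)^2+\mu^2\ge r^2/2$, (13) follows.

It remains to sum over $x$. Put $S_0=S$, and let $S_m$ be a maximal subset of $S_{m-1}$ with mutual distances at least $2^m$. Every point of $S$ is within $2^{m+1}$ of $S_m$. Let $\mathcal P$ consist of $S\times\{0,J+1\}$, together with the pairs $(v,m)$ such that $v\in S_m$ and some other $v'\in S_m$ has $\|v-v'\|\le2^{m+5}$.

For a pair of the latter kind, one of $v,v'$ lies in $S_m\setminus S_{m+6}$, and we charge the pair to that point. A point is charged for at most six values of $m$, and by a bounded number of $v$ for each. Hence $|\mathcal P|\le C|S|$.

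We next show that each $x\notin S$ has some $(v,m)\in\mathcal P$ with

$$r\le\|x-v\|\le2r,\qquad|m-k|\le t+4. \tag{14}$$

If $t=\min(k,J+1-k)$, take $(y,0)$ or $(y,J+1)$. Otherwise, by maximality of $t$, some $z\in S$ has $s=\|z-y\|$ in $(2^{k-t-1},2^{k-t}]$ or in $[2^{k+t},2^{k+t+1})$. Put $m=\max(0,\lfloor\log_2s\rfloor-3)$, and let $v,v'$ be points of $S_m$ nearest to $y,z$ respectively. They lie within $s/4$ of $y$ and $z$, so they are distinct and $(v,m)\in\mathcal P$. Also $\|v-y\|<2^{k+t}$. Since the annulus is empty, $\|v-y\|\le2^{k-t}\le r$. This gives (14).

By (13) and (14), the required sum is at most

$$Cb^{-d}\sum_{(v,m)\in\mathcal P}\ \sum_{x\in\Lambda_N\setminus\{v\}}\|x-v\|^{-d}\big(1+\big|\log_2\|x-v\|-m\big|\big)^{-d/2}.$$

Summing over dyadic shells bounds this by $C|S|J^{d/2}\sum_{i=1}^Ji^{-d/2}\le C|S|G_N$. $\square$

A *cycle* of two alignments $(A,\phi)$ and $(A',\phi')$ is a cyclic sequence of distinct sites $u_1,\dots,u_l\in A\cap A'$, with $l\ge1$, such that $\phi(u_i)=\phi'(u_{i+1})$ for all $i$ modulo $l$. Distinct cycles are disjoint. Let $\mathrm{cyc}$ denote their number.

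**Lemma 2** *For $\varepsilon,\delta\in(0,1)$ there are $c_1>0$ and a random strict $\varepsilon$-alignment with $|A|\ge(1-\delta)N^d$, two independent copies of which satisfy*

$$\mathbb E(1+c_1/G_N)^{\mathrm{cyc}}\to1.$$

*Proof.* Put $\kappa=\delta/32$ and $\varepsilon'=\kappa\varepsilon/2$. Let $\zeta$ be uniform on $[0,1)^d$ and independent of $h$, and set $\phi(u)=u+\lfloor\nabla h(u)+\zeta\rfloor$. Let $A$ consist of the sites $u\in\Lambda_N$ such that

1. $\|\nabla h(v)-\nabla h(u)\|\le\varepsilon'\|v-u\|$ for all $v\in\mathbb R^d$ with $\|v-u\|\le2N$;
2. every coordinate of $\nabla h(u)+\zeta$ is at distance at least $\kappa$ from $\mathbb Z$;
3. $\phi(u)\in\Lambda_N$.

If two real numbers are at distance at least $\kappa$ from $\mathbb Z$, their integer parts differ by at most $1/\kappa$ times their difference. So $(A,\phi)$ is a strict $\varepsilon$-alignment.

We control condition 1 as in Lipschitz truncation (Acerbi and Fusco 1984). By Morrey's inequality, the difference quotient in that condition is at most a constant times the fourth root of the average of $\|\nabla^2h\|^4$ over the ball with centre $u$ and radius $\|v-u\|$. Also $\mathbb E\|\nabla^2h(0)\|^4\le Cb_0^4$. The Hardy–Littlewood maximal inequality and stationarity show that condition 1 fails with probability at most $C(b_0/\varepsilon')^4$, with $C$ absolute. Fix $b_0$ to make this at most $\delta/8$.

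Condition 2 fails with probability at most $\delta/8$. Condition 3 removes $o(N^d)$ sites on average, since $\mathbb E\|\nabla h(u)\|=O(bN)=o(N)$. By Markov's inequality, $|A|\ge(1-\delta)N^d$ with probability at least $1/2$. Conditioning both copies on this event multiplies the mean of $(1+c_1/G_N)^{\mathrm{cyc}}-1$ by at most four. It therefore suffices to treat unconditioned copies, built from fields $h$ and $h'$.

Because the displacement is a gradient, cycles can be controlled by cyclical monotonicity (Rockafellar 1966). Along a cycle put $\Delta_i=u_{i+1}-u_i$. Then $\Delta_i$ differs from $\nabla h(u_i)-\nabla h'(u_{i+1})$ by a rounding error of norm at most 3. Taking the inner product with $\Delta_i$ and using condition 1,

$$\|\Delta_i\|^2\le(h-h')(u_{i+1})-(h-h')(u_i)+\varepsilon'\|\Delta_i\|^2+3\|\Delta_i\|.$$

The terms in $h-h'$ cancel on summing around the cycle, so $\|\Delta_i\|\le4$ for some $i$. For that $i$ we have $\|\nabla h(u_i)-\nabla h'(u_i)\|\le8$. Hence

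$$\mathrm{cyc}\le Y:=\big|\{x\in\Lambda_N:\|\nabla(h-h')(x)\|\le8\}\big|.$$

The field $h-h'$ has the law of $\sqrt2h$. Given its gradient on $S$, a site $x\notin S$ is counted by $Y$ with probability at most $C\sigma(x\mid S)^{-d}$. Successive conditioning and Lemma 1 give, for $n\ge1$,

$$\mathbb E\binom Yn\le\frac{CJ^{d/2}}{n!}\prod_{i=1}^{n-1}(C_2\,i\,G_N)\le CJ^{d/2}(C_2G_N)^{n-1}.$$

With $c_1=1/(2C_2)$, the binomial theorem yields $\mathbb E(1+c_1/G_N)^Y-1\le CJ^{d/2}/G_N$. This tends to zero for $d=1,2$. $\square$

The next lemma is the cycle expansion familiar from permutation models; compare Elimelech and Huleihel (2024) and the references there.

**Lemma 3** *Under $P_0$, let the sites of two copies of $\Lambda_N$ carry independent random vectors. For each $(x,y)$, let $P_{x,y}$ be a coupling of the laws at $x$ in the first copy and $y$ in the second, with $\chi^2$-divergence at most $\lambda\le1$ from their product. Given a random alignment, draw the matched pairs independently from $P_{x,\phi(x)}$, leaving the other sites independent. The resulting mixture $\bar P$ satisfies*

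$$1+\chi^2(\bar P,P_0)\le\mathbb E(1+\lambda)^{\mathrm{cyc}}.$$

*Proof.* Given the alignment, the likelihood ratio is $\prod_{x\in A}(1+g_{x,\phi(x)})$. Here $g_{x,y}$ has mean zero given either of its arguments, and $\mathbb E_0g_{x,y}^2\le\lambda$. Expand the product of the likelihood ratios for two alignments. A term has mean zero if some site occurs in exactly one of its factors. The other terms correspond to sets of cycles. By Cauchy–Schwarz, a term with $l$ factors from each alignment has mean at most $\lambda^l$, and $l$ is at least the number of cycles in the set. The sum is thus at most $(1+\lambda)^{\mathrm{cyc}}$. Now average over both alignments. $\square$

**Displacement within blocks.** Put $\varrho=cG_N^{-1/4}$, where $c$ is the constant of the theorem and will be chosen last. Choose $\ell=2^m$ with $\varrho^{-2}\le\ell^d<4\varrho^{-2}$, and let $Q=\{0,\dots,\ell-1\}^d$. For $0\le k<m$, let $q_k(u)$ be the dyadic subcube of side $2^k$ containing $u$.

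Fix a small $\kappa>0$. Let $Q^\circ$ consist of the sites $u$ further than $\kappa\ell$ from the complement of $Q$ and, for every $k$, further than $\kappa2^{3k/4}$ from the complement of $q_k(u)$. Define

$$s(u)=s_*+s_{**}+\sum_{k<m}s_{q_k(u)}.$$

All the shifts on the right are independent. The shifts $s_*$ and $s_{**}$ are uniform on $\{0,\dots,\lfloor\kappa^2\ell\rfloor\}^d$. For a subcube of side $2^k$, the shift is uniform on $\{0,\dots,a_k\}^d$, where $a_k=\lfloor\kappa^22^{3k/4}\rfloor$.

For $u\ne v$, let $k(u,v)$ be the largest $k$ with $q_k(u)\ne q_k(v)$. If $u,v\in Q^\circ$ then $|u-v|>\kappa2^{3k(u,v)/4}$. Summing geometric series gives, with $C$ absolute,

$$|Q\setminus Q^\circ|\le C\kappa\ell^d,\qquad|s(u)|\le C\kappa^2\ell,\qquad|s(u)-s(v)|\le C\kappa|u-v|\quad(u,v\in Q^\circ). \tag{15}$$

Draw $(A_*,\phi_*)$ on $\Lambda_{\lfloor N/\ell\rfloor}$ from Lemma 2, with parameters $\varepsilon/4$ and $\delta/2$. Take independent copies $s_x$ of $s$. Define $\pi_N$ as the law of the alignment

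$$\phi(\ell x+u)=\ell\phi_*(x)+u+s_x(u),\qquad x\in A_*,\ u\in Q^\circ.$$

The integer displacement $\phi_*(x)-x$ is the same on adjacent blocks of $A_*$. Matched sites in blocks $x\ne x'$ are at distance at least $\ell\max(\kappa,|x-x'|-1)$. With (15), it follows that for small enough $\kappa$ this is a strict $\varepsilon$-alignment with at least $(1-\delta)N^d$ matched sites. Moreover, $u$ and $u+s(u)$ are further than $R$ from the complement of $Q$ for all $u\in Q^\circ$. We fix such a $\kappa$.

For each block and channel, form a *block vector* from the noise in that block and the terms of (2) whose sites are further than $R$ from its complement. These terms are supported in the block. The data are the sum of the block vectors and a remainder. The remainder involves no matched increments, so it is independent of the block vectors and has the same law under both hypotheses. It therefore suffices to compare the laws of the block vectors.

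These have the structure of Lemma 3. The coupling $P_{x,y}$ is a mixture over $s$ of Gaussian laws with fixed marginal covariances $\Sigma_1,\Sigma_2\succeq B^{-2}I$ and cross-covariance

$$C_s=\sum_\eta\sum_{u\in Q^\circ}c_{\eta,u}(s)\ \psi_\eta^{u}\otimes\psi_\eta^{u+s(u)}.$$

Here $\psi^u_\eta=(\psi_{\eta,u-r})_{r\in Q}$, and $c_{\eta,u}(s)$ is the local cross-spectrum, so that $|c_{\eta,u}(s)|\le B^2\varrho$.

**Lemma 4** *The $\chi^2$-divergence of $P_{x,y}$ from the product of its marginals is at most $C_3\varrho^4$, where $C_3$ does not depend on $c$.*

*Proof.* Put $F_s=\Sigma_1^{-1/2}C_s\Sigma_2^{-1/2}$. The synthesis map $(z_{\eta,u})\mapsto\sum z_{\eta,u}\psi^u_\eta$ is bounded on square-summable arrays, and $u\mapsto u+s(u)$ is injective on $Q^\circ$. Hence $F_s$ has operator norm at most $C\varrho$.

Let $\tilde s$ be an independent copy of $s$ and put $M=F_sF_{\tilde s}^\top$. Gaussian integration gives $1+\chi^2=\mathbb E\det(I-M)^{-1}$. Since $|\operatorname{tr}M^i|\le\ell^d(C\varrho^2)^i$, we have

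$$-\log\det(I-M)=\operatorname{tr}M+\tfrac12\operatorname{tr}M^2+O(\varrho^4),$$

where $\operatorname{tr}M=O(1)$ and $\operatorname{tr}M^2=O(\varrho^2)$. Using $e^z\le1+z+Cz^2$ for bounded $z$,

$$\chi^2\le\mathbb E\operatorname{tr}M+\tfrac12\mathbb E\operatorname{tr}M^2+C\,\mathbb E(\operatorname{tr}M)^2+C\varrho^4.$$

Let $\Phi=\mathbb E\,F_s\otimes F_s$. Then $\mathbb E\operatorname{tr}M=\|\mathbb EF_s\|^2$ and $\mathbb E(\operatorname{tr}M)^2=\|\Phi\|^2$. Also $\mathbb E\operatorname{tr}M^2$ is the inner product of $\Phi$ with a rearrangement of its own entries, so it is at most $\|\Phi\|^2$. As the $\Sigma_p^{-1/2}$ are bounded,

$$\chi^2\le C\big(\|\mathbb EC_s\|^2+\|\mathbb E\,C_s\otimes C_s\|^2+\varrho^4\big). \tag{16}$$

The coefficients $c_{\eta,u}(s)$ vary with $s$ by $O(\ell/N)$, and $\ell$ is at most a power of $\log N$. We may therefore replace them by their values at $s=0$, at a cost of $o(\varrho^4)$ in (16).

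Let $\mu$ be the uniform distribution on a box of side $a$. Since $\psi_\eta$ sums to zero, $\psi_\eta*\mu$ is supported within distance $R$ of the boundary of the box, where it is $O(a^{-d})$. Thus

$$\|\psi_\eta*\mu\|_1\le Ca^{-1},\qquad\|\psi_\eta*\mu\|^2\le Ca^{-d-1}. \tag{17}$$

Averaging over $s_*$ and $s_{**}$ and applying Young's inequality gives $\|\mathbb E\psi_\eta^{u+s(u)}\|\le C\ell^{-1}\ell^{-d/2}$. By boundedness of the synthesis map,

$$\|\mathbb EC_s\|^2\le C\varrho^2\sum_{\eta,u}\|\mathbb E\psi_\eta^{u+s(u)}\|^2\le C\varrho^2\ell^{-2}\le C\varrho^4.$$

In the same way,

$$\|\mathbb E\,C_s\otimes C_s\|^2\le C\varrho^4\sum_{\eta,\eta',u,v}\big\|\mathbb E\,\psi_\eta^{u+s(u)}\otimes\psi_{\eta'}^{v+s(v)}\big\|^2. \tag{18}$$

Take $u\ne v$ and $k=k(u,v)$. Condition on every shift except $s_*$ and $s_{q_k(u)}$. The latter does not enter $s(v)$. By (17), averaging over it replaces the first factor by a vector of squared norm at most $C(1+a_k)^{-d-1}$.

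Now write the squared norm of the average over $s_*$ as an expected inner product, using an independent copy $\tilde s_*$. The second factors are orthogonal unless $|s_*-\tilde s_*|\le2R$, which has probability $O(\ell^{-d})$. By Jensen's inequality, the summand in (18) is therefore at most $C\ell^{-d}(1+a_k)^{-d-1}$. For $u=v$, averaging over $s_*$ alone gives the bound $C\ell^{-d}$.

At most $\ell^d2^{(k+1)d}$ pairs have $k(u,v)=k$. The sum in (18) is thus at most

$$C+C\sum_{k\ge0}2^{kd-3k(d+1)/4},$$

which is finite because $d\le2$. Substituting both bounds into (16) proves the lemma. $\square$

Finally choose $c$ with $C_3c^4\le c_1$. Then $C_3\varrho^4\le c_1/G_{\lfloor N/\ell\rfloor}$. By Lemmas 2–4, the $\chi^2$-divergence between the two laws of the block vectors tends to zero, and hence so does the total variation distance. Neither $\pi_N$ nor any of the bounds depends on the particular amplitudes, noise levels or coherences. This proves Theorem 3. $\square$

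### Proof of Theorem 4

The upper bound is Proposition 1 with $f(z)=z$. For the lower bound, a standard Gaussian pair with correlation $\varrho$ has $\chi^2$-divergence $\varrho^2/(1-\varrho^2)$ from independence. This is at most $c_1/G_N$ when $\varrho\le cG_N^{-1/2}$ and $c$ is small. Now apply Lemmas 2 and 3 with $\delta=1-\alpha$. $\square$
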